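\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\def\EE{\mathbb{E}}
\def\PP{\mathbb{P}}
\newcommand{\fR}{\mathfrak{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pto}{\stackrel{p}{\longrightarrow}}

\begin{document}

\title{Equilibrium Social Distancing over Many Periods in Heterogeneous Networks: Criticality and Final Size at High Infection Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a multi-period social distancing game among $n$ heterogeneous individuals on a supercritical random network with given degrees and finite mean degree. One infection is imported per period, and individuals revise their behavior after every wave. The loss from infection is of order $L\to\infty$, and the number of periods is much larger than $L$ and much smaller than $n$. For every discount factor and every Nash equilibrium, all waves have size $o(n)$ with high probability. Under a second moment condition, the reproduction number of the remaining network tends to exactly one. If the discount factor $\delta$ satisfies $(1-\delta)L\to\infty$, all equilibria have the same deterministic epidemic curve and final size, which we determine. With one type, an isolation cost proportional to degree and finite degree variance, the final size is obtained from a linear renewal equation and does not depend on preferences. Finally, for finite degree variance and non-increasing returns to contacts, a single round of targeted isolation reaches herd immunity with a lower infection probability than this limit for everyone who has a contact.
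\end{abstract}

\section{Introduction}

An outbreak that has been held down by social distancing leaves many people susceptible. When they resume their contacts the disease returns, and they distance again. The quantity that matters is therefore the number of infections by the time nobody needs to distance any more. On a contact network, this number depends on who is exposed and in what order, and individuals make these choices themselves.

Amini and Minca \cite{AM} analyzed one round of this process. In their game on the configuration model, individuals differ in type, degree and private loss, and each chooses one activity level for the whole outbreak. They give conditions for a unique equilibrium of the limiting game, and compare it with a social planner on regular graphs. They leave open the multi-period game, in which degrees and decisions are updated after each period, and the relation between the limit and the game with finitely many players.

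We solve the multi-period game when the loss from infection is large compared with the cost of one period of distancing. We work with exact Nash equilibria of the $n$-player game, whose strategies may depend on the entire public history. Let $L$ be the scale of the loss, $N$ the number of periods and $\delta$ the discount factor. We assume $1\ll L\ll N\ll n$, finitely many types, continuous loss distributions with full support, and a basic reproduction number $\fR_0>1$.

Our first result holds for every discount factor (Theorem~\ref{thm-critical}). In equilibrium no wave is macroscopic. If the second moment of the degrees converges, the epidemic stops exactly at herd immunity.

Our main result identifies the outcome when $(1-\delta)L\to\infty$, and so for every fixed $\delta<1$ (Theorem~\ref{thm-main}). The risk per contact acts as a price. It adjusts so that the network stays critical, and this requirement has exactly one solution. All equilibria therefore share one epidemic curve, on the time scale $L$. The result needs only a finite mean degree. Distancing costs may depend arbitrarily on type and degree, and the monotonicity assumptions $(A_1)$--$(A_2)$ of \cite{AM} are not needed.

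In the basic isolation model with finite degree variance, preferences drop out of the final size (Corollary~\ref{cor-iso}). On the random $3$-regular graph, the fraction ever infected tends to
\[
3\,\frac{\fR_0-1-(\log \fR_0)^2}{\fR_0}.
\]
For $\fR_0=1.5$ this is $67\%$, twice the classical herd immunity level $1-1/\fR_0$.

Our last result shows that stopping exactly at herd immunity does not minimize infections. Suppose that the degrees have finite variance and that returns to contacts are non-increasing. Then a planner who acts for a single outbreak can reach herd immunity and lower the infection probability of everyone who has a contact (Theorem~\ref{thm-planner}). The ratio of the two final sizes can be arbitrarily large.

The main difficulty is that individual waves are near-critical and random. A law of large numbers only says that the risk in one period is $o(1)$, while decisions depend on $L$ times that risk. We never compute this risk. We show that, per contact, it is asymptotically the same for almost everyone. A conservation law for half-edges then determines its value and rules out fast oscillations.

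\paragraph{Related literature.}
Dynamic distancing games have mostly been studied for a continuum of homogeneously mixing agents \cite{Reluga,Toxvaerd,FJS,McAdams,Schnyder}. The idea that behavior holds the reproduction number near one comes from this literature; see in particular \cite{Gans}. Olson and Reluga \cite{OR} prove uniqueness for an SI game. On networks, \cite{BGU} studies a mean-field game built on approximate equations, and \cite{LKP} studies a game repeated daily. The limit theory of \cite{NT} for games on sparse graphs assumes strongly concave utilities, which is not our setting. We know of no earlier limit theorem for the exact equilibria of a multi-period version of the game in \cite{AM}.

Without strategic behavior, the network left by an outbreak and the herd immunity that it provides are studied in \cite{Newman,BLST,Hiraoka}. It is known from these works that infection can be more or less efficient than random vaccination. Our limit equations are of the kind that arise in frozen percolation, introduced by Aldous \cite{Aldous}. Our imported infections play the role of the lightning in R\'ath's mean-field model \cite{Rath}. Merle and Normand \cite{MN} prove self-organized criticality for a related process on the configuration model. In those models links open on an exogenous schedule, while here the players open and close them. Our exploration of the network is the standard one \cite{JL,JLW,AM}.

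\paragraph{Outline.}
Section~\ref{sec:models} defines the epidemic and gives its outcome for a class of strategies. Section~\ref{sec:game} treats the game and the planner. The proofs are in Sections~\ref{sec:proofs} and~\ref{sec:fluid}.

\section{Models and final outcome of repeated outbreaks}\label{sec:models}

\subsection{Repeated SIR epidemics on a random network}\label{sec:sir}

Individual $i\in[n]$ has a type $t_i$ in a finite set and a degree $d_i$. The network is the configuration model, obtained by giving $d_i$ half-edges to each $i$ and matching all half-edges uniformly. It is drawn once. Individual $i$ also has a loss $\ell_i$, drawn independently from $F_{t_i}$. Each $F_t$ is continuous and strictly increasing on $[0,\infty)$, with $F_t(0)=0$.

The activity levels are $s\in\{0,\dots,K\}$. As in \cite{AM}, an infected neighbor infects a susceptible individual of type $t$ and activity $s$ with probability $p_t^{(s)}=1-e^{-\beta_t^{(s)}}$, where
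\[
0=p_t^{(0)}<\dots<p_t^{(K)}=:p_t,\qquad \bar p:=\max_t p_t<1 .
\]
We always assume the following.
\begin{itemize}
\item[$(C_1)$] The empirical law of $(t_i,d_i)$ converges to the law of a pair $(T,D)$, and $n^{-1}\sum_i d_i\to\lambda:=\EE D\in(0,\infty)$.
\item[$(C_2)$] $\fR_0:=\EE[D(D-1)p_T]/\lambda\in(1,\infty]$.
\end{itemize}
By $(C_1)$, any $o(n)$ individuals have total degree $o(n)$. By $(C_2)$, $\PP(D\ge3)>0$. The next condition is assumed only where stated.
\begin{itemize}
\item[$(C_3)$] $n^{-1}\sum_i d_i^2\to\EE D^2<\infty$.
\end{itemize}

There are $N=o(n)$ periods. Let $\cS_k$ be the set of susceptible individuals at the start of period $k$, with $\cS_1=[n]$. The \emph{updated degree} $m_{i,k}$ is the degree of $i$ in the graph induced on $\cS_k$. Put $X_k=\sum_{i\in\cS_k}m_{i,k}$.

In period $k$, each $i\in\cS_k$ chooses an activity level, and we write $p_{i,k}$ for the corresponding probability. A seed is then drawn uniformly from $[n]$. If she is susceptible, she is infected from outside, and the resulting SIR epidemic runs to its end. The individuals infected form the $k$th \emph{wave}, and are removed. Each edge is tried at most once over all periods. We may thus give each edge an independent uniform \emph{mark} in $[0,1]$, and let it transmit to $i$ when the mark is at most $p_{i,k}$.

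We reveal the network as the waves spread. In one \emph{step}, a free half-edge of an infected individual is paired with a uniformly chosen other free half-edge, whose owner is \emph{hit}, and the mark is revealed. Number the steps $j=0,1,\dots$ across all periods. At step $j$, a given free half-edge of a susceptible individual is chosen with probability $1/(X_1-2j-1)$. We advance a \emph{clock} by this amount, and write $v_k$ for its value at the start of period $k$. There is a constant $c>0$ such that, whatever the actions, with high probability (w.h.p.)
\begin{equation}\label{eq:X}
X_{N+1}\ge cn\qquad\text{and}\qquad X_k=\lambda n e^{-2v_k}+o(n)\quad\text{for all }k\le N+1;
\end{equation}
see Section~\ref{sec:edges}. The quantity $e^{-v_k}$ corresponds to the network immunity of \cite{AM}.

\subsection{The critical path}

For an individual of type $t$ and updated degree $m\ge1$, one period at level $s$ costs $c_{t,m}^{(s)}$, where
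\[
c_{t,m}^{(0)}>\dots>c_{t,m}^{(K)}=0 .
\]
This is the payoff that she gives up relative to full activity. Costs are zero if $m=0$. For $z\ge 0$ define the \emph{response}
\begin{equation}\label{eq:response}
P_{t,m}(z):=p_t^{(s)},\quad\text{where $s$ is the largest minimizer of } c_{t,m}^{(s)}+z\,m\,p_t^{(s)},
\end{equation}
and set $P_{t,m}(\infty)=0$. For $m\ge1$ this is a non-increasing step function, equal to $p_t$ near $0$ and to $0$ for large $z$.

A \emph{risk path} is a measurable function $y:[0,\hat v]\to[0,\infty]$. Given such a path, consider a representative individual $(T,D,\ell)$, where $\ell$ has law $F_T$ given $(T,D)$. Her $D$ links are hit at independent exponential times of rate one. Let $M(v)$ be the number of links not hit by time $v$. A hit at time $v$ infects her if an independent uniform mark is at most $P_{T,M(v-)}(\ell y(v))$. Let $\sigma(v)$ be the indicator that she is still susceptible, and put
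\begin{equation}\label{eq:R}
R(v,z):=\frac{e^{2v}}{\lambda}\,\EE\Big[\sigma(v)M(v)(M(v)-1)P_{T,M(v)}(\ell z)\Big].
\end{equation}
In view of \eqref{eq:X}, this is the reproduction number at clock $v$ when everyone responds to the risk $z$. In particular, $R(v,0)$ is the reproduction number at full activity. We call the path \emph{critical} if $R(v,y(v))=1$ for almost every $v\le\hat v$.

\begin{theorem}\label{thm-path}
There is a critical path $y_*$ on an interval $[0,v_*]$, with $0<v_*<\infty$, such that every critical path is a restriction of $y_*$ up to null sets. Along this path,
\[
R(v,0)>1\quad\text{for }v<v_*,\qquad R(v_*,0)\le1 .
\]
The function $y_*$ is a.e.\ finite, and is essentially bounded away from $0$ on compact subsets of $[0,v_*)$. If $\EE D^2<\infty$, then $R(v_*,0)=1$, and $y_*$ can be taken continuous with $y_*(v_*)=0$.
\end{theorem}

We write $\sigma_*$ for $\sigma$ along this path, and $Z_*:=\PP(\sigma_*(v_*)=0)$.

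\subsection{Outcome for given strategies}

Suppose that in each period the actions, and a number $y_k\in[0,\infty]$, are determined by the losses, the past exploration and independent randomness. Consider the following conditions, each required w.h.p.\ and uniformly in $k\le N$.
\begin{itemize}
\item[$(B_1)$] The $k$th wave has size $o(n)$.
\item[$(B_2)$] For every fixed $\Delta$, $\sum_{i\in\cS_k,\,d_i\le\Delta}m_{i,k}(m_{i,k}-1)p_{i,k}\le X_k+o(n)$.
\item[$(B_3)$] $p_{i,k}=P_{t_i,m_{i,k}}(\ell_iy_k)$ for all but $o(n)$ of the $i\in\cS_k$ with $m_{i,k}\ge1$.
\end{itemize}
No regularity of the sequence $(y_k)$ is assumed. Let $y^{(n)}(v)=y_k$ for $v_k\le v<v_{k+1}$.

\begin{theorem}\label{thm-fluid}
Under $(B_1)$--$(B_3)$ we have $v_{N+1}\le v_*+o_p(1)$, and the following hold.
\begin{itemize}
\item[(i)] For every $t$, $d$ and interval $I$, uniformly in $k\le N+1$,
\[
\tfrac1n\#\{i\in\cS_k:t_i=t,\ d_i=d,\ \ell_i\in I\}=\EE[\sigma_*(v_k\wedge v_*);\,T=t,\,D=d,\,\ell\in I]+o_p(1).
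\]
\item[(ii)] For every continuous $g:[0,\infty]\to\mathbb R$, $\int_0^{v_{N+1}\wedge v_*}|g(y^{(n)})-g(y_*)|\,dv\pto0$.
\item[(iii)] For every $v<v_*$ there is $\eps>0$ such that w.h.p.\ $y_k\ge\eps$ for all $k\le N$ with $v_k\le v$.
\end{itemize}
\end{theorem}

\section{Equilibrium social distancing}\label{sec:game}

\subsection{The game}

The types, the initial degrees and all parameters are common knowledge. The public history $\cH_k$ consists of the seeds, the waves and the updated degrees up to the start of period $k$. Losses and actions are private, and nobody observes the unexplored network. A strategy chooses an activity level as a function of the public history, the player's loss and a private random variable. Individual $i$ minimizes
\begin{equation}\label{eq:cost}
\EE\sum_{k\le N:\ i\in\cS_k}\delta^{k-1}\Big(c^{(s_{i,k})}_{t_i,m_{i,k}}+L\,\ell_i\,\mathbf 1\{i\text{ is infected in period }k\}\Big),
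\end{equation}
where $s_{i,k}$ is her activity level. A constant type-dependent fatality probability can be absorbed into $\ell_i$. The parameters $\delta\in(0,1]$, $L$ and $N$ may depend on $n$, subject to
\begin{equation}\label{eq:regime}
L\to\infty,\qquad L/N\to0,\qquad N/n\to0 .
\end{equation}
An \emph{equilibrium} is a Bayes--Nash equilibrium of this game. Milgrom and Weber \cite{MW} prove existence for Bayesian games with finite action sets, bounded measurable payoffs and independent private types. Their theorem applies here: each player has finitely many plans, and her cost is bounded after division by $1+\ell_i$.

\subsection{Asymptotic analysis of Nash equilibria}

The reproduction number of the final network at full activity is
\[
\fR_{\rm end}:=\frac1{X_{N+1}}\sum_{i\in\cS_{N+1}}m_{i,N+1}(m_{i,N+1}-1)\,p_{t_i}.
\]

\begin{theorem}\label{thm-critical}
Assume \eqref{eq:regime}. For any discount factors and any sequence of equilibria:
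\begin{itemize}
\item[(i)] the largest wave has size $o_p(n)$;
\item[(ii)] for every $\eps>0$, there are $O_p(L)$ periods in which more than $\eps n$ individuals of positive updated degree choose a level below $K$;
\item[(iii)] if $(C_3)$ holds, then $\fR_{\rm end}\pto1$.
\end{itemize}
\end{theorem}

To pass from the clock to calendar time, let
\[
\tau(v):=\int_0^v\frac{dw}{y_*(w)} .
\]
Let $V:[0,\infty)\to[0,v_*]$ be the inverse of $\tau$, equal to $v_*$ after $\tau(v_*)$ if that time is finite.

\begin{theorem}\label{thm-main}
Assume \eqref{eq:regime} and $(1-\delta)L\to\infty$. For any sequence of equilibria,
\[
\max_{k\le N+1}\Big|\frac{|\cS_k|}{n}-\EE\,\sigma_*\big(V(k/L)\big)\Big|\pto0 .
\]
The same holds within each class $\{t_i=t,\ d_i=d,\ \ell_i\in I\}$, where $I$ is an interval. In particular, the fraction of individuals ever infected converges in probability to $Z_*$.
\end{theorem}

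\subsection{The isolation model}

Consider one type and two actions, isolation and full activity. Write $p=p_t$ and $F=F_t$, and let $c^{(0)}_{t,m}=\pi m$, so that each suspended contact costs $\pi$. Let $G(x)=\EE x^D$.

\begin{corollary}\label{cor-iso}
Suppose that $\EE D^2<\infty$. Along the critical path, individuals leave isolation once and for all, in increasing order of loss. Write $u=1-e^{-v}$. The fraction $A(u)$ who have left by clock $v$ satisfies $A(0)=1/\fR_0$ and
\begin{equation}\label{eq:renewal}
\frac p\lambda\int_{[0,u]}G''\big(1-p(u-w)\big)\,dA(w)=1,
\end{equation}
up to the point $u_*$ where $A$ reaches $1$. Moreover,
\[
Z_*=1-\int_{[0,u_*]}G\big(1-p(u_*-w)\big)\,dA(w),
\]
which does not depend on $F$ or $\pi$. If $D$ is Poisson, then $Z_*=1-1/\fR_0$. If $D$ is constant, then $Z_*>1-1/\fR_0$. If $D\equiv3$, then
\[
A(u)=\frac{e^{pu}}{\fR_0},\qquad Z_*=3\,\frac{\fR_0-1-(\log\fR_0)^2}{\fR_0}.
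\]
\end{corollary}

In this model, a population that fears the disease more goes through the same number of infections more slowly.

\subsection{Comparison with a social planner}

We return to the general model. A \emph{one-outbreak policy} makes an individual $(t,d,\ell)$ fully active with probability $\gamma(t,d,\ell)$, and isolates her otherwise, for the duration of one major outbreak. We describe its outcome by the usual limit formulas, those of \cite[Theorem 2.1]{AM} with a vanishing initial fraction of infectives. Put $\varphi_x=1-p_T(1-x)$. The network immunity is the solution $x\in(0,1)$ of
\begin{equation}\label{eq:onewave}
\lambda x=\EE\big[D\,(1-\gamma+\gamma\varphi_x^{D-1})\big],
\end{equation}
and an individual is infected with probability $\gamma(1-\varphi_x^D)$. As in \cite{Newman}, the remaining network has reproduction number
\begin{equation}\label{eq:after}
\lambda^{-1}\EE\big[D(D-1)\,p_T\,(1-\gamma+\gamma\varphi_x^{D-2})\big]
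\end{equation}
at full activity.

We say that returns to contacts are \emph{non-increasing} if $(c_{t,m}^{(s)}-c_{t,m}^{(s+1)})/m$ is non-increasing in $m\ge1$, for all $t$ and $s$. This covers costs proportional to the degree and costs independent of it.

\begin{theorem}\label{thm-planner}
Suppose that $\EE D^2<\infty$ and that returns to contacts are non-increasing. There is a one-outbreak policy for which \eqref{eq:after} is less than $1$, and under which every individual $(t,d,\ell)$ with $d\ge1$ has a strictly smaller infection probability than along the critical path.
\end{theorem}

The theorem compares eventual infection probabilities, not discounted costs. A planner who does not observe losses can average $\gamma$ over $\ell$. This leaves the outcome in each class $(t,d)$ unchanged.

For a numerical example, take the isolation model with $D\equiv3$ and $\fR_0=1.5$. The final size is $0.963$ without distancing and $0.671$ in equilibrium. Isolating one sixth of the population for one outbreak makes \eqref{eq:after} equal to $1$, with final size $0.653$.

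On heterogeneous networks the gap is unbounded. In the isolation model, fix $p$ and let $D\in\{1,\Delta\}$, with weights such that $\fR_0=2$. Then $\PP(D=\Delta)=O(\Delta^{-2})$. Isolating the individuals of degree one for one outbreak gives herd immunity with final size $O(\Delta^{-2})$. For the equilibrium, put $\theta=1-p(u_*-w)$, where $w$ has law $dA$. Equation \eqref{eq:renewal} gives $\EE\theta^{\Delta-2}=1/2$. By Bernoulli's inequality, $Z_*\ge\EE(1-\theta)\ge1/(2\Delta)$.

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm-path}}

Fix a risk path and condition on $(T,D,\ell)=(t,d,\ell)$. The probabilities $b_m(v)=\PP(\sigma(v)=1,M(v)=m)$ solve
\begin{equation}\label{eq:ode}
b_m'=-m\,b_m+(m+1)\big(1-P_{t,m+1}(\ell y(v))\big)b_{m+1},\qquad b_m(0)=\mathbf 1\{m=d\}.
\end{equation}
Summing against $m$ and against $m(m-1)$, and using Tonelli's theorem, we get
\begin{align}
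e^{v}\,\EE[\sigma(v)M(v)]&=\EE D-\lambda\int_0^v e^{-w}R(w,y(w))\,dw,\label{eq:first}\\
R(w,0)&=R(v,0)+\frac1\lambda\int_w^v e^{2r}\,\EE\big[p_T\,\sigma M(M-1)(M-2)P_{T,M}(\ell y(r))\big]\,dr\label{eq:second}
\end{align}
for $w\le v$. By \eqref{eq:first}, a path is critical if and only if
\begin{equation}\label{eq:balance}
\EE[\sigma(v)M(v)]=\lambda e^{-2v}\qquad\text{for all }v\le\hat v .
\end{equation}

Let $R^\Delta$ be \eqref{eq:R} with the expectation restricted to $D\le\Delta$. Identities \eqref{eq:first} and \eqref{eq:second} also hold with this restriction. On bounded time intervals, $R^\Delta$ is Lipschitz in $v$ and continuous in $z\in[0,\infty]$, uniformly over paths, because the $F_t$ are continuous. Also, $R(v,\cdot)$ is strictly decreasing wherever it is finite. Indeed, every individual's contribution is non-increasing, and that of the individuals with $D\ge3$ and no hit is strictly decreasing, since the $F_t$ have full support.

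\paragraph{Uniqueness.}
Let $y$ and $\tilde y$ be critical on $[0,\hat v]$. Run them with the same individual, hits and marks. Write $\sigma,\tilde\sigma$ for the two indicators and $P,\tilde P$ for the two current responses. By \eqref{eq:balance},
\[
h(v):=e^v\,\EE[M\sigma(1-\tilde\sigma)]=e^v\,\EE[M\tilde\sigma(1-\sigma)] .
\]
The first expression is absolutely continuous, with derivative
\[
h'(v)=e^v\,\EE\Big[M(M-1)\Big(\sigma\tilde\sigma\,(\tilde P-P)^+-\sigma(1-\tilde\sigma)P\Big)\Big].
\]
Both terms are integrable by criticality. When $y(v)\le\tilde y(v)$ we have $\tilde P\le P$, so $h'(v)\le0$. When $y(v)\ge\tilde y(v)$, the second expression for $h$ gives the same conclusion. Hence $h\equiv0$, and the two paths have the same function $R$. By strict monotonicity of $R(v,\cdot)$, $y=\tilde y$ a.e.

Since $\EE[\sigma M]\ge e^{-v}\EE[D(1-\bar p)^{D-1}]$, equation \eqref{eq:balance} bounds the length of a critical path. So there is a longest one, $(v_*,y_*)$, where for the moment $v_*=0$ is allowed.

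As $R(v,\infty)=0$, the path $y_*$ is finite a.e., and the integrand in \eqref{eq:second} is positive a.e. Since $R(v,0)\ge R(v,y_*(v))=1$ a.e., we get $R(v,0)>1$ for all $v<v_*$. For such $v$, choose $\Delta$ with $R^\Delta(v,0)>1$. By monotonicity of $R^\Delta(\cdot,0)$ and uniform continuity, there is $\eps>0$ with
\begin{equation}\label{eq:gap}
R^\Delta(w,z)\ge1+\eps\qquad\text{for all }w\le v,\ z\le\eps .
\end{equation}
Thus $y_*\ge\eps$ a.e.\ on $[0,v]$.

\paragraph{Stability.}
The next lemma excludes fast oscillations of the risk. We use it again in Section~\ref{sec:fluid}.

\begin{lemma}\label{lem-stable}
Let $y_n$ be risk paths on $[0,\hat v_n]$, extended by $\infty$, with $\hat v_n\to\hat v<\infty$. Let $\sigma_n$ and $R_n$ be the associated quantities. Suppose that
\begin{itemize}
\item[(a)] $\sup_{v\le\hat v_n}|\EE[\sigma_n(v)M(v)]-\lambda e^{-2v}|\to0$;
\item[(b)] $\limsup_n\sup_{v<\hat v_n}R_n^\Delta(v,y_n(v))\le1$ for every $\Delta$.
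\end{itemize}
Then $\hat v\le v_*$, and $y_n\to y_*$ in measure on $[0,\hat v]$. With common hits and marks, $\sigma_n=\sigma_*$ on $[0,\hat v]$ with probability tending to one.
\end{lemma}

\begin{proof}
Along a subsequence, the measures $dv\,\delta_{y_n(v)}(dz)$ on $[0,\hat v]\times[0,\infty]$ converge weakly to a Young measure $\nu=dv\,\nu_v(dz)$. For all but countably many $\ell$, each map $z\mapsto P_{t,m}(\ell z)$ is continuous $\nu$-a.e. For these $\ell$, the coefficient $P_{t,m}(\ell y_n(v))$ converges weakly, as a function of $v$, to $\int P_{t,m}(\ell z)\,\nu_v(dz)$. Solving \eqref{eq:ode} downward from $m=d$ shows that the $b_m$ converge uniformly to the solution with these averaged coefficients.

Define $\bar R$ from this solution by \eqref{eq:R}. Then $R_n^\Delta\to\bar R^\Delta$ uniformly, and $\bar R^\Delta$ is continuous. Condition (b) gives $\bar R^\Delta\le1$ on the support of $\nu$ for every $\Delta$, so $\bar R\le1$ there. Condition (a) and the averaged form of \eqref{eq:first} give $\int\bar R(v,z)\,\nu_v(dz)=1$ for a.e.\ $v$. Therefore $\bar R=1$ $\nu$-a.e.

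Strict monotonicity in $z$ now forces $\nu_v$ to be a point mass for a.e.\ $v$. Its location is a critical path, so it is $y_*$, and $\hat v\le v_*$. Weak convergence to $dv\,\delta_{y_*(v)}(dz)$ implies convergence in measure. By continuity of the $F_t$, it follows that $\EE\int_0^{\hat v}|P_{T,m}(\ell y_n)-P_{T,m}(\ell y_*)|\,dv\to0$ for each $m\ge1$. This gives the last assertion.
\end{proof}

\paragraph{The end point.}
For each $\Delta$, take a grid on $[0,v_*+1]$ so fine that $R^\Delta(\cdot,z)$ varies by at most $1/\Delta$ on each cell, for every path and every $z$. Build a path cell by cell. On the cell starting at $w$, use the least $z$ with $R^\Delta(w,z)\le1$. Stop when this $z$ is $0$, or at time $v_*+1$.

Before the stop, $|R^\Delta(v,y(v))-1|\le1/\Delta$. As $\Delta\to\infty$, these paths therefore satisfy (b), and they satisfy (a) by the restricted form of \eqref{eq:first}. By Lemma~\ref{lem-stable}, any limit $\hat v$ of the stopping times is at most $v_*$. So the paths stop because $z=0$, and in the limit $R(\hat v,0)\le1$ along $y_*$. Hence $\hat v=v_*$. Since $R(0,0)=\fR_0>1$, we also get $v_*>0$.

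If $\EE D^2<\infty$, then $R$ is finite and continuous. Thus $R(v_*,0)=1$, and the unique root of $R(v,\cdot)=1$ is continuous in $v$ and vanishes at $v_*$. \qed

\subsection{Proof of Theorem~\ref{thm-critical}}\label{sec:proofcrit}

We need the following fact about a single wave. It is proved in Section~\ref{sec:onewave}.

\begin{lemma}\label{lem-wave}
For each $n$, consider a configuration model on a subset of $[n]$, with degrees $m_i\le d_i$ and $X=\sum_i m_i\ge cn$. Let the $p_i\in[0,\bar p]$ be independent of each other and of the marked graph. Suppose that the wave from a uniform seed has mean size $o(n)$. Then
\begin{itemize}
\item[(i)] $\sum_{m_i\le\Delta}m_i(m_i-1)\EE p_i\le X+o(n)$ for every $\Delta$;
\item[(ii)] with probability at least $1-n^{-3}$, the wave takes $o(n)$ steps.
\end{itemize}
\end{lemma}

\paragraph{Step 1: beliefs.}
Let $\omega_i$ consist of $\ell_i$ and the private randomness of $i$. Given all the $\omega_i$, the probability of a public history $\cH_k$ is a function of $(\omega_i)_{i\notin\cS_k}$ multiplied by
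\[
\prod_{i\in\cS_k}\ \prod_{l<k}(1-p_{i,l})^{m_{i,l}-m_{i,l+1}} .
\]
The factor of $i$ is positive and depends only on $\omega_i$ and the history. So, given $\cH_k$, the $\omega_i$ with $i\in\cS_k$ are independent, and the past actions of $i$ do not affect her beliefs about the others. The graph on $\cS_k$ is a configuration model with fresh marks, independent of the $\omega_i$.

Because the factors are positive, a history of positive probability at which $i$ is susceptible has positive probability under every plan of $i$. Her equilibrium plan is therefore optimal from every such history, for almost every $\omega_i$.

Let $\eta_n=\sup_I n^{-1}|\sum_i(\mathbf 1\{\ell_i\in I\}-F_{t_i}(I))|$, where $I$ ranges over intervals. Then $\EE\eta_n\to0$. Call $\cH_k$ \emph{regular} if $X_k\ge cn$ and $\EE[\eta_n\mid\cH_k]\le\sqrt{\EE\eta_n}$. By \eqref{eq:X} and Doob's inequality, w.h.p.\ all the histories that occur are regular. At a regular history, for every interval $I$,
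\begin{equation}\label{eq:posterior}
\sum_{i\in\cS_k}\PP(\ell_i\in I\mid\cH_k)\le n\max_tF_t(I)+o(n).
\end{equation}
In Steps 2--4, we condition on a regular $\cH_k$ when considering a single period. All such estimates are uniform over regular histories.

\paragraph{Step 2: the choice in one period.}
Fix $i\in\cS_k$, and write $t=t_i$ and $m=m_{i,k}$. Let $E_i$ be the number of her edges to the wave that occurs if she isolates, with $E_i=0$ if she is the seed. If she is not the seed and chooses $s$, she escapes with conditional probability $(1-p_t^{(s)})^{E_i}$. In that case the period ends exactly as if she had isolated. Her equilibrium action therefore minimizes
\begin{equation}\label{eq:choice}
c_{t,m}^{(s)}+\EE\Big[\big(1-(1-p_t^{(s)})^{E_i}\big)\big(L\ell_i-\delta U_i\big)\Big].
\end{equation}
Here $\omega_i$ is held fixed, and $U_i\ge0$ is her optimal continuation cost if she escapes.

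Suppose that $d_i\le\Delta$. She could be fully active from then on, or isolate from then on. In either case she is later a seed with probability at most $N/n$. These two plans give
\begin{equation}\label{eq:U}
U_i\le L\ell_i\big(1-(1-\bar p)^\Delta+N/n\big),\qquad U_i\le\frac{C_\Delta}{1-\delta}+L\ell_i\,\frac Nn ,
\end{equation}
where $C_\Delta$ denotes a constant depending on $\Delta$. By the first bound, $L\ell_i-\delta U_i\ge\frac12(1-\bar p)^\Delta L\ell_i$ for large $n$.

\paragraph{Step 3: small waves.}
Compare her action with $s=0$ in \eqref{eq:choice}. This shows that her probability of being infected by a neighbor is at most $C_\Delta/(L\ell_i)$. Use this bound when $d_i\le\Delta$ and $\ell_i\ge1/\Delta$, and count the other individuals by $(C_1)$ and \eqref{eq:posterior}. Letting $n\to\infty$ and then $\Delta\to\infty$ shows that the mean size of the wave is $o(n)$.

Lemma~\ref{lem-wave} now applies. Part (ii) and a union bound over the $N\le n$ periods give $(B_1)$, which is assertion (i) of the theorem. Part (i), conditional independence and Hoeffding's inequality give $(B_2)$.

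\paragraph{Step 4: the risk per contact.}
Define
\begin{equation}\label{eq:y}
q_k:=\EE[v_{k+1}-v_k\mid\cH_k],\qquad y_k:=Lq_k .
\end{equation}
Call $i$ \emph{untouched} if she is not the seed and has not yet been hit in the current period. Whatever her action, $E_i\ge1$ exactly when she is hit while untouched. At each step, an untouched individual is hit with probability $m$ times the clock increment. Hence
\begin{equation}\label{eq:hit}
\PP(E_i\ge1)=m\,\EE[\text{clock time in period $k$ during which $i$ is untouched}]\le m\,q_k .
\end{equation}
For $d_i\le\Delta$, the expectation in \eqref{eq:choice} thus lies in $[0,\ell_i m y_k]$. If $y_k$ is below a constant depending on $\Delta$, everyone with $m\ge1$, $d_i\le\Delta$ and $\ell_i\le\Delta$ chooses $K$.

The clock is bounded at regular histories, and it is always $O(\log n)$. By Lemma~\ref{lem-wave}(ii), summing over the periods before the first irregular history,
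\begin{equation}\label{eq:sums}
\EE\sum_kq_k=O(1),\qquad \EE\sum_k(v_{k+1}-v_k)^2=o(1).
\end{equation}
So $\sum_{k\le N}y_k=O_p(L)$. With the preceding paragraph and $\Delta$ large, this proves (ii). It also gives
\begin{equation}\label{eq:min}
\min_{k\le N}y_k=O_p(L/N)=o_p(1).
\end{equation}

\paragraph{Step 5: the final network.}
Assume $(C_3)$. Just before step $j$, let $Y_j=X_1-2j-1$ and
\[
Q_j=Y_j^{-1}\sum_{i\text{ susceptible}}p_{t_i}m_i(m_i-1),
\]
where $m_i$ now counts the free half-edges of $i$. Individual $i$ is hit with probability $m_i/Y_j$, and her term then falls by at least $2p_{t_i}(m_i-1)$. Seeding only lowers the sum. Since $Y_{j+1}=Y_j-2$, the process $Q_j$ is a supermartingale.

The same holds for the part of $Q_j$ with $d_i\le\Delta$. While $Y_j\ge cn/2$, its martingale increments are $O(1/n)$, and the remainder of $Q_j$ is uniformly small for large $\Delta$ by $(C_3)$. So $Q_j$ is non-increasing up to a uniform error $o_p(1)$. In the period that attains \eqref{eq:min}, all but $o_p(n)$ individuals with $m\ge1$ are fully active. By $(B_2)$ and $(C_3)$, $Q_j\le1+o_p(1)$ at that time. Hence $\fR_{\rm end}\le1+o_p(1)$.

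For the lower bound, let $W_j$ be the number of free half-edges of infected individuals. By $(B_1)$, $\max_jW_j=o_p(n)$. The seeds add $o(n)$ to $W$ in total, and step $j$ has drift at most $Q_j-1$. The conditional variance of a step is $O(1+\sum_id_i^3/n)=o(n)$, so the martingale part of $W$ is uniformly $o_p(n)$.

Fix $\kappa>0$. By $(C_3)$, there is $\eps>0$ such that $Q$ changes by less than $\kappa/3$ in any $\eps n$ consecutive steps. Suppose that $\fR_{\rm end}<1-\kappa$. Since $Q_0\to\fR_0>1$, there were more than $\eps n$ steps. During the last $\eps n$ of them, $W$ fell by at least $\kappa\eps n/2-o_p(n)$. This has vanishing probability, which proves (iii). \qed

\subsection{Proof of Theorem~\ref{thm-main}}

We have already proved $(B_1)$ and $(B_2)$. We now verify $(B_3)$ for the numbers $y_k$ in \eqref{eq:y}. Fix a regular history and $\Delta$, and consider individuals with $d_i\le\Delta$ and $m_{i,k}\ge1$.

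If the wave takes $J$ steps, it touches at most $J+1$ individuals. By \eqref{eq:hit} and Lemma~\ref{lem-wave}(ii),
\[
\sum_i\big(m_{i,k}\,q_k-\PP(E_i\ge1)\big)\le\Delta\,\EE[(J+1)(v_{k+1}-v_k)]=o(n)\,q_k+O(1/n).
\]
The terms are nonnegative. So, for all but $o(n)$ individuals,
\[
L\,\PP(E_i\ge1)=m_{i,k}\,y_k+o(1+y_k).
\]
The wave with $i$ isolated is contained in the actual wave. It therefore takes $o(n)$ steps, except with probability $n^{-3}$. After her first hit, each of these steps hits her with probability $O(1/n)$. Thus
\[
\PP(E_i\ge2)\le o(1)\,\PP(E_i\ge1)+n^{-3}.
\]
Finally, if $1/\Delta\le\ell_i\le\Delta$, the second bound in \eqref{eq:U} gives $L\ell_i-\delta U_i=(1-o(1))L\ell_i$. This is the only use of the assumption $(1-\delta)L\to\infty$. For all these individuals, \eqref{eq:choice} becomes
\begin{equation}\label{eq:linear}
c_{t,m}^{(s)}+\ell_iy_k\,m\,p_t^{(s)}+o(1+\ell_iy_k).
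\end{equation}

For $1\le m\le\Delta$, two levels tie in \eqref{eq:response} at only finitely many values of $z$, all in $(0,\infty)$. If $z$ is not within a factor $1+\eps$ of these values, the minimizer beats every other level by a fixed multiple of $1+z$. The error in \eqref{eq:linear} then does not affect the choice. The excluded losses lie in finitely many intervals, whose $F_t$-mass tends to $0$ with $\eps$, uniformly in $y_k$.

Apply \eqref{eq:posterior}, let $\eps\to0$, and then let $\Delta\to\infty$. The conditional mean number of individuals who violate the equality in $(B_3)$ is $o(n)$. Conditional independence, Hoeffding's inequality and a union bound over $k$ give $(B_3)$.

Theorem~\ref{thm-fluid} now applies. Its part (iii) and \eqref{eq:min} show that $v_{N+1}\pto v_*$.

It remains to identify calendar time. Fix $v<v_*$, and let $k(v)$ be the first $k$ with $v_k>v$. Take $\eps$ as in Theorem~\ref{thm-fluid}(iii), small enough that $y_*\ge\eps$ a.e.\ on $[0,v]$. Put $g(z)=1/\max(z,\eps)$. By \eqref{eq:sums} and Doob's inequality, the martingale $\sum_k g(y_k)(v_{k+1}-v_k-q_k)$ is uniformly $o_p(1)$. Hence w.h.p.
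\[
\frac{k(v)-1}{L}=\sum_{k<k(v)}g(y_k)\,q_k=\int_0^{v}g(y^{(n)}(w))\,dw+o_p(1)=\tau(v)+o_p(1).
\]
Since $k\mapsto v_k$ is monotone and $V$ is continuous with limit $v_*$, we get $\max_k|v_k-V(k/L)|\pto0$. Theorem~\ref{thm-fluid}(i) gives the result for each class. We can sum over classes because the degrees are tight. \qed

\subsection{Proof of Corollary~\ref{cor-iso}}

Here $P_{t,m}(z)=p\,\mathbf 1\{z\le\pi/p\}$ for every $m\ge1$. Given $\ell$, the links therefore act independently. Each fails to infect by clock $v$ with probability
\[
\theta(v)=1-p\int_0^ve^{-w}\,\mathbf 1\{\ell y_*(w)\le\pi/p\}\,dw .
\]
It follows that
\[
\EE\sigma_*(v)=\EE\,G(\theta(v)),\qquad R(v,z)=\frac p\lambda\,\EE\big[G''(\theta(v));\ \ell z\le\pi/p\big].
\]
So $R(v,z)$ is non-increasing in $v$, and $y_*$ is non-increasing. The function $A(u)=F\big(\pi/(p\,y_*(v))\big)$ increases from $1/\fR_0$, and reaches $1$ exactly at $v_*$.

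An individual who leaves isolation at the point $w$ has $\theta=1-p(u-w)$ for $u\ge w$. This gives \eqref{eq:renewal} and the formula for $Z_*$. After integration by parts, \eqref{eq:renewal} is a Volterra equation of the second kind with an integrable kernel. It therefore determines $A$ from $G$ and $p$ alone.

At $v_*$ we have $\EE\,G''(\theta)/G''(1)=1/\fR_0$. For Poisson degrees, $G''/G''(1)=G$. For $D\equiv d$, we get $\EE\theta^d<\EE\theta^{d-2}=1/\fR_0$.

For $d=3$ we have $\fR_0=2p$, and \eqref{eq:renewal} reads $2p\big(A(u)-p\int_0^uA\big)=1$. So $A(u)=e^{pu}/\fR_0$ and $pu_*=\log\fR_0$. By \eqref{eq:balance}, $\EE\theta^2=1-u$, and therefore $\frac d{du}\EE\theta^3=-3p\,(A(u)-u)$. Integrating over $[0,u_*]$ gives $Z_*$. \qed

\subsection{Proof of Theorem~\ref{thm-planner}}

Put $x_*=e^{-v_*}$ and fix $(t,d,\ell)$ with $d\ge1$. For $j\le d$, let $f_j$ be her probability of infection along the critical path, given that $j$ specified links are not hit by time $v_*$. Equation \eqref{eq:balance} and the identity $R(v_*,0)=1$ say that
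\begin{equation}\label{eq:fj}
\EE[D(1-f_1)]=\lambda x_*,\qquad \EE[D(D-1)p_T(1-f_2)]=\lambda .
\end{equation}
Call a link \emph{potent} if it is hit by time $v_*$ and its mark is at most $p_t$. This has probability $1-\varphi$, where $\varphi=\varphi_{x_*}$. Infection requires a potent link, so $f_0\le1-\varphi^d$. We claim that
\begin{equation}\label{eq:ratio}
f_j\le f_0\,\frac{1-\varphi^{d-j}}{1-\varphi^d}.
\end{equation}

For $j=d$ both sides vanish. For $j<d$, the ratio $f_j/(1-\varphi^{d-j})$ is her probability of infection when only $r=d-j$ links can be hit, given that at least one of them is potent. Let $B_r$ be the number of potent links under this conditioning. It is binomial, conditioned to be positive. The likelihood ratio of $B_{r+1}$ to $B_r$ is increasing, and that of $B_{r+1}$ to $B_r+1$ is decreasing. So the quantile coupling has $B_r\le B_{r+1}\le B_r+1$. We can thus pass from $r$ to $r+1$ by adding one link, potent or not, and leaving the others unchanged.

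With non-increasing returns, $P_{t,m}(z)$ is non-increasing in $m\ge1$; this follows on dividing the objective in \eqref{eq:response} by $m$. An added hit lowers $m$ at later hits, so it cannot prevent an infection. This proves \eqref{eq:ratio}.

The inequality is strict for $j=2$ when $d\ge3$ and $\ell$ is large. Such an individual isolates near time $0$. She is fully active near $v_*$, because $y_*(v_*)=0$. With positive probability, the only hit among $d-2$ links is a potent one near time $0$, and the added link is potent and is hit near $v_*$. Full activity near $v_*$ also shows that $f_0>0$ for every $\ell$.

For $0\le x\le x_*$, put $\gamma_x=f_0/(1-\varphi_x^d)\in(0,1]$. The fraction in \eqref{eq:ratio} is non-increasing in $\varphi$, and $\varphi_x\le\varphi$. Hence
\begin{equation}\label{eq:dom}
f_j\le\gamma_x\,(1-\varphi_x^{d-j}).
\end{equation}
The continuous function $x\mapsto\EE[D(1-\gamma_x+\gamma_x\varphi_x^{D-1})]-\lambda x$ is positive at $0$. It is at most $0$ at $x_*$, by \eqref{eq:fj} and \eqref{eq:dom}. Let $x\in(0,x_*]$ be a zero. The policy $\gamma_x$ satisfies \eqref{eq:onewave}, and gives every individual the infection probability $f_0$. By \eqref{eq:fj} and the strict case of \eqref{eq:dom}, it makes \eqref{eq:after} less than $1$.

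Finally, replace $\gamma_x$ by $(1-\eps)\gamma_x$. For a fixed policy, the right side of \eqref{eq:onewave} is strictly convex in $x$, and $x=1$ is a solution. For small $\eps$, the solution in $(0,1)$ therefore increases, by an amount that tends to $0$ with $\eps$. Every positive infection probability strictly decreases, and \eqref{eq:after} stays below $1$. \qed

\section{Exploration of the network and its fluid limit}\label{sec:fluid}

\subsection{Proof of \eqref{eq:X}}\label{sec:edges}

Choose $\Delta$ so that the individuals of degree above $\Delta$ own fewer than $X_1/4$ half-edges. Then at least $X_1/4$ edges have both endpoints of degree at most $\Delta$. Call such an edge \emph{sheltered} if all the edges at its endpoints have marks above $\bar p$. This has probability at least $(1-\bar p)^{2\Delta}$. Given the graph, each of these events depends on only boundedly many others. By Chebyshev's inequality, w.h.p.\ the number of sheltered edges is of order $n$.

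An endpoint of a sheltered edge can be infected only as a seed, and there are $o(n)$ seeds. So $X_{N+1}\ge cn$. The second assertion follows by summing the clock increments. \qed

\subsection{Proof of Lemma~\ref{lem-wave}}\label{sec:onewave}

Pick $i$ with probability $m_i/X$. By $(C_1)$, the law of $(m_i,p_i)$ is tight. It suffices to argue along subsequences on which it converges to the law of a pair $(m,p)$. Put $R=\EE[(m-1)p]$.

Suppose that $R>1$. Then for some $\Delta$ and $\kappa>0$, w.h.p.
\[
\sum_{m_i\le\Delta}m_i(m_i-1)p_i\ge(1+2\kappa)X .
\]
Consider the smaller epidemic in which only individuals with $m_i\le\Delta$ can be infected, and only at their first hit. With probability bounded below, the seed has degree in $[1,\Delta]$. The number $W$ of free infected half-edges then has bounded increments. For a small $\eps>0$, its drift is at least $\kappa$ during the first $\eps n$ steps.

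So $e^{-\alpha W}$ is a supermartingale during these steps, for a small fixed $\alpha>0$. With probability at least $1-e^{-\alpha}$, the wave lasts $\eps n$ steps and infects at least $\eps n/\Delta$ individuals. This contradicts the hypothesis. Hence $R\le1$, which gives (i).

For (ii), first note that
\begin{equation}\label{eq:strict}
\EE(1-pu)^{m-1}>1-u\qquad\text{for }0<u<1 .
\end{equation}
Indeed, by Bernoulli's inequality the left side is at least $1-uR$, with strict inequality if $\PP(m\ge3,\,p>0)>0$. If that probability is zero, then $R\le\bar p<1$.

We use the construction of Janson and Luczak \cite{JL}. Give each half-edge an independent uniform label and an independent uniform mark. At each step, choose as partner the other free half-edge of smallest label, and use its mark. After the wave ends, continue the pairing in the same way from arbitrary half-edges.

If $u_j$ is the label of the $j$th partner, then $-\log(1-u_j)$ is a sum of $j$ independent exponential variables, with rates $X-1,X-3,\dots$. Fix $u\in(0,1)$ and $\eps>0$. Except with exponentially small probability, the number of free half-edges when the labels pass $u$ is within $\eps n$ of $X(1-u)^2$.

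Suppose that the wave is still running at that point. An individual $i$ other than the seed is susceptible if none of her half-edges has label at most $u$ and mark at most $p_i$. All her half-edges with label above $u$ are then free. By truncation of the degrees and Hoeffding's inequality, there are at least
\[
X(1-u)\,\EE(1-pu)^{m-1}-\eps n
\]
such half-edges, except with exponentially small probability. For small $\eps$, \eqref{eq:strict} shows that this exceeds the total number of free half-edges. So the wave has already ended, after at most $uX+\eps n$ steps. Since $u$ is arbitrary, (ii) follows. \qed

\subsection{Proof of Theorem~\ref{thm-fluid}}

We stop the exploration if fewer than $cn$ half-edges remain free. By \eqref{eq:X}, this has vanishing probability. The clock is then bounded, and its increments are $O(1/n)$.

Fix $(t,d)$. For an interval $I$, let $S_m(v,I)$ count the susceptible individuals at clock $v$ who have type $t$, initial degree $d$, loss in $I$ and $m$ free half-edges. Let $b_m(v;\ell)$ solve \eqref{eq:ode} for the random path $y^{(n)}$, and put
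\[
e_m(v)=\sup_I\Big|\frac{S_m(v,I)}n-\PP(T=t,D=d)\int_Ib_m(v;\ell)\,dF_t(\ell)\Big| .
\]
By the Glivenko--Cantelli theorem, $e_m(0)=o_p(1)$.

The seeds change $S_m$ by at most $N=o(n)$ in total. The conditional mean change in one step of period $k$ is the clock increment multiplied by
\[
-m\,S_m(v,I)+(m+1)\sum_i(1-p_{i,k}),
\]
where the sum is over the individuals counted by $S_{m+1}(v,I)$. By $(B_1)$, only $o(n)$ individuals have been hit since the start of the period. By $(B_3)$, we may therefore replace $p_{i,k}$ by $P_{t,m+1}(\ell_iy_k)$, with an error $o(n)$.

For a fixed $I$, the martingale part has $O(n)$ bounded increments, so it is uniformly $O_p(\sqrt n)$. To get a bound that is uniform in $I$, cut $[0,\infty)$ into cells of $F_t$-mass $\eps$. The contribution of each individual to the martingale is bounded, so the two partial cells at the ends of $I$ contribute $O(\eps n)$. The martingale part is thus $o_p(n)$, uniformly in $v$ and $I$.

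The function $\ell\mapsto P_{t,m+1}(\ell y_k)$ is constant on each of at most $K+1$ intervals. Subtracting the integrated form of \eqref{eq:ode}, we obtain
\[
e_m(v)\le o_p(1)+C\int_0^v\big(e_m(w)+e_{m+1}(w)\big)\,dw ,
\]
with $e_{d+1}=0$. Gronwall's inequality gives
\begin{equation}\label{eq:e}
\sup_{v\le v_{N+1}}e_m(v)\pto0\qquad\text{for all }t,d,m .
\end{equation}

We now check the hypotheses of Lemma~\ref{lem-stable} for $y^{(n)}$. At clock $v$ there are $\lambda ne^{-2v}+o(n)$ free half-edges. By $(B_1)$, all but $o(n)$ of them belong to susceptible individuals. Together with \eqref{eq:e} and truncation of the degrees, this gives (a) in probability. Next, $(B_2)$, $(B_3)$ and \eqref{eq:e} give
\begin{equation}\label{eq:safe}
\max_{k\le N}R_n^\Delta(v_k,y_k)\le1+o_p(1)\qquad\text{for every }\Delta .
\end{equation}
Since $\max_k(v_{k+1}-v_k)=o_p(1)$, this gives (b) in probability.

By a diagonal argument, there are events of probability tending to one on which each of these errors is bounded by a deterministic null sequence. Lemma~\ref{lem-stable} applies to every sequence of outcomes in these events along which $v_{N+1}$ converges. It gives $v_{N+1}\le v_*+o_p(1)$ and (ii). Its last assertion and \eqref{eq:e} give (i). That assertion also shows that $R_n^\Delta$ is uniformly close to the function $R^\Delta$ of the critical path. So (iii) follows from \eqref{eq:gap} and \eqref{eq:safe}. \qed

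\section{Conclusion}

When infection is very costly and is imported repeatedly, voluntary distancing prevents every macroscopic wave. If individuals look ahead for fewer periods than the epidemic lasts, in the sense that $(1-\delta)L\to\infty$, all equilibria follow one critical path. With finite degree variance, this path ends exactly at herd immunity. With non-increasing returns to contacts as well, it infects more people than a single round of targeted isolation would.

Two cases remain open. If $(1-\delta)L$ stays bounded, Theorem~\ref{thm-critical} still applies, but continuation costs enter the responses, and we have not proved that the limit is unique. If the loss grows with the size of the current wave, as it does when hospitals are congested, the planner's single large outbreak has an additional cost, and the comparison with the equilibrium needs a separate analysis.

\begin{thebibliography}{99}
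\small
\bibitem{Aldous} D. Aldous. The percolation process on a tree where infinite clusters are frozen. \emph{Math. Proc. Cambridge Philos. Soc.} 128 (2000), 465--477.
\bibitem{AM} H. Amini and A. Minca. Epidemic spreading and equilibrium social distancing in heterogeneous networks. arXiv:2007.04210.
\bibitem{BLST} F. Ball, A. A. Lashari, D. Sirl and P. Trapman. Modelling the spread of two successive SIR epidemics on a configuration model network. arXiv:2410.20889.
\bibitem{BGU} L. Bremaud, O. Giraud and D. Ullmo. Mean-field game approach to epidemic propagation on networks. arXiv:2501.14601.
\bibitem{FJS} M. Farboodi, G. Jarosch and R. Shimer. Internal and external effects of social distancing in a pandemic. \emph{J. Econom. Theory} 196 (2021).
\bibitem{Gans} J. S. Gans. The economic consequences of $R=1$: towards a workable behavioural epidemiological model of pandemics. NBER working paper, 2020.
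\bibitem{Hiraoka} T. Hiraoka et al. Strength and weakness of disease-induced herd immunity in networks. arXiv:2307.04700.
\bibitem{JL} S. Janson and M. Luczak. A new approach to the giant component problem. \emph{Random Structures Algorithms} 34 (2009), 197--216.
\bibitem{JLW} S. Janson, M. Luczak and P. Windridge. Law of large numbers for the SIR epidemic on a random graph with given degrees. \emph{Random Structures Algorithms} 45 (2014).
\bibitem{LKP} A.-R. Lagos, I. Kordonis and G. P. Papavassilopoulos. Games of social distancing during an epidemic: local vs statistical information. arXiv:2007.05185.
\bibitem{McAdams} D. McAdams. Nash SIR: an economic-epidemiological model of strategic behavior during a viral epidemic. arXiv:2006.10109.
\bibitem{MN} M. Merle and R. Normand. Self-organized criticality in a discrete model for Smoluchowski's equation with limited aggregations. arXiv:1509.00934.
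\bibitem{MW} P. Milgrom and R. Weber. Distributional strategies for games with incomplete information. \emph{Math. Oper. Res.} 10 (1985), 619--632.
\bibitem{NT} E. Neuman and S. Tuschmann. Stochastic games on large sparse graphs. arXiv:2602.15557.
\bibitem{Newman} M. E. J. Newman. Threshold effects for two pathogens spreading on a network. \emph{Phys. Rev. Lett.} 95 (2005), 108701.
\bibitem{OR} C. D. Olson and T. C. Reluga. Social distancing equilibria in games under conventional SI dynamics. arXiv:2603.12107.
\bibitem{Rath} B. R\'ath. Mean field frozen percolation. \emph{J. Stat. Phys.} 137 (2009), 459--499.
\bibitem{Reluga} T. C. Reluga. Game theory of social distancing in response to an epidemic. \emph{PLoS Comput. Biol.} 6 (2010), e1000793.
\bibitem{Schnyder} S. K. Schnyder, J. J. Molina, R. Yamamoto and M. S. Turner. Nash epidemics. arXiv:2407.04366.
\bibitem{Toxvaerd} F. Toxvaerd. Equilibrium social distancing. Cambridge Working Papers in Economics, 2020.
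\end{thebibliography}

\end{document}
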